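# A Short Proof of the Network Kriging Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network kriging predicts a linear summary of all the paths in a network from measurements on a few of them. Its main guarantee, due to Chua, Kolaczyk and Crovella, bounds the mean-squared prediction error in terms of how well the measured rows of the routing matrix reproduce its Gram matrix. The original proof passes through the operator norm of a projected matrix and a perturbation theorem for singular values.

We show that the normal equations and the Cauchy–Schwarz inequality suffice. The proof uses no eigenvalues, projection matrices or operator norms, and it gives a stronger inequality whose constant is optimal. We also give short proofs of the two companion results, on edge betweenness and on random path selection.

## I. Introduction

An operator who wants to know the average delay across a network can seldom afford to probe every path. Because paths share links, a few measurements carry information about the rest. Chua, Kolaczyk and Crovella [1] turned this observation into a method of linear prediction, called *network kriging*. Their main result bounds its mean-squared prediction error (MSPE) for an arbitrary choice of measured paths.

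Their proof first replaces the summary of interest by a worst case, which leaves the operator norm of a projected routing matrix. It then bounds this norm by an argument from randomized low-rank approximation [2], [3]. The shortest version of that argument we know is given by Rudelson and Vershynin [4, Lemma 3.8]. They write the norm as a supremum over the kernel of the projection, split the Gram matrix into a sampled part and a remainder, and apply Weyl's perturbation inequality. Related bounds without an eigenvalue term appear in work on the Nyström method [5, Sec. 1.3].

In this paper we keep the splitting but never pass to a worst case. The prediction error is $z^Tx$, where $x$ holds the link values and $z$ is a fixed vector. The normal equations bound $\|z\|^4$ by a multiple of $\|z\|^2$, and dividing gives the result. This use of orthogonality to bound an error in terms of itself is familiar from Céa's lemma for Galerkin methods.

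Section II introduces routing matrices and the betweenness bound. Section III states the prediction bounds, and Section IV checks sharpness on an example. Section V compares the arguments. All proofs are in the appendices. The proof of the main result, in Appendix B, is independent of the others.

## II. Routing Matrices

### A. Background

Consider a network with $n_e$ links and $n_p$ paths, each path containing at least one link. The routing matrix $G\in\{0,1\}^{n_p\times n_e}$ has $G_{i,j}=1$ exactly when path $i$ uses link $j$. An additive metric with link values $x$ has path values $y=Gx$.

Put $B=G^TG$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{n_e}\ge0$, and set $\lambda_j=0$ for $j>n_e$. We write $\|\cdot\|$ for the Euclidean norm. For matrices, $\langle M,N\rangle=\sum_{i,j}M_{i,j}N_{i,j}$ and $\|M\|_F^2=\langle M,M\rangle$. Since $\|zz^T\|_F=\|z\|^2$, Cauchy–Schwarz gives

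$$z^TMz=\langle M,zz^T\rangle\le\|M\|_F\,\|z\|^2. \tag{1}$$

### B. Spectral Decay and Betweenness

The entry $B_{j,j}$ counts the paths through link $j$ and is called its betweenness. The first result of [1] says that these counts control the spectrum.

**Proposition 1.** *Suppose that no path has more than $D$ links, and label the links so that $B_{1,1}\ge\dots\ge B_{n_e,n_e}$. Then for $1\le k\le n_e$,*

$$\lambda_k\le D\,B_{k,k}\qquad\text{and}\qquad\frac{\lambda_k}{\lambda_1}\le D\,\frac{B_{k,k}}{B_{1,1}}.$$

In [1], path lengths are bounded by the diameter of the network, as they are under minimum-hop routing, and $D$ is that diameter. The proof in Appendix A replaces the theorems of Cauchy and Gershgorin used there by a dimension count and the bound $u^TBu\le D\sum_jB_{j,j}u_j^2$. Diagonal bounds of this kind are standard in the analysis of coordinate descent [6].

## III. Prediction of Path Summaries

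### A. The Kriging Predictor

Let $x$ be random, with mean $\mu$ and positive definite covariance $\Sigma$. The goal is to predict $l^Ty$ for a given $l\in\mathbf R^{n_p}$. We measure $k$ paths whose rows $G_s$ are linearly independent. The subscript $s$ marks measured paths and $r$ marks the remaining ones. With $V_{ss}=G_s\Sigma G_s^T$ and $V_{sr}=G_s\Sigma G_r^T$, the predictor of [1, eq. (5)] is $\hat a^Ty_s$, where

$$\hat a=l_s+V_{ss}^{-1}V_{sr}l_r. \tag{2}$$

Its quality is measured by $\operatorname{MSPE}(\hat a^Ty_s)=E[(l^Ty-\hat a^Ty_s)^2]$.

### B. The MSPE Bound

Write $G_{(i)}$ for row $i$ of $G$, and let $p_i=\|G_{(i)}\|^2/\|G\|_F^2$. Form $\tilde G_s$ by dividing each measured row $G_{(i)}$ by $\sqrt{kp_i}$, and put

$$\Delta=G^TG-\tilde G_s^T\tilde G_s.$$

The main result of [1], displayed there as (8)–(9), is that $\|\Delta\|_F\le f(k)\|G\|_F^2$ implies

$$\operatorname{MSPE}(\hat a^Ty_s)\le(\|\mu\|^2+1)\bigl(\lambda_{k+1}+2f(k)\|G\|_F^2\bigr)\|l\|^2. \tag{3}$$

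Here $\Sigma=I$. This normalization is not written in the statement in [1], but it is used in the first line of the proof. Some normalization is necessary, since scaling $\Sigma$ scales the error variance while leaving $\hat a$ and the right side of (3) unchanged. We treat general $\Sigma$ as well.

**Proposition 2 (main result).** *If $\Sigma=I$, then*

$$\operatorname{MSPE}(\hat a^Ty_s)\le(\|\mu\|^2+1)\,\|\Delta\|_F\,\|l\|^2. \tag{4}$$

*In particular, (3) holds whenever $\|\Delta\|_F\le f(k)\|G\|_F^2$. For any positive definite $\Sigma$, with spectral norm $\|\Sigma\|_2$,*

$$\operatorname{MSPE}(\hat a^Ty_s)\le(\mu^T\Sigma^{-1}\mu+1)\,\|\Sigma\|_2\,\|\Delta\|_F\,\|l\|^2. \tag{5}$$

The proof, given in Appendix B, works for any real matrix $G$ and any rescaling of the measured rows. It therefore also covers the whitened model, in which $\Sigma=CC^T$ and $G,\mu$ are replaced by $GC,C^{-1}\mu$.

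The authors of [1] observed empirically that the term containing $f(k)$ dominates in (3). In fact it always does. If $k<n_e$, the span of the first $k+1$ eigenvectors of $B$ contains a unit vector $u$ with $G_su=0$, so

$$\lambda_{k+1}\le u^TBu=u^T\Delta u\le\|\Delta\|_F.$$

With the smallest admissible $f(k)$, (4) thus improves on (3) by a factor between two and three.

### C. Random Path Selection

Eigenvalues do matter when the predictor discards part of what was measured. Let $\Sigma=I$. Draw $c$ paths with probabilities $p_i$, independently of each other and of $x$. Let $\tilde G_s$ have the corresponding rows $G_{(i)}/\sqrt{cp_i}$, and define $\Delta$ as before.

For $1\le k\le c$, let $P$ be the orthogonal projection onto the first $\min(k,\operatorname{Rank}\tilde G_s)$ right singular vectors of $\tilde G_s$. These vectors lie in the span of the measured rows, so $Px$ can be computed from the measurements. Kriging from these singular dimensions gives the predictor $l^TGPx$. Its MSPE is taken over $x$, with the sample held fixed.

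**Proposition 3.** *Let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $l$ and all $1\le k\le c$,*

$$\operatorname{MSPE}(l^TGPx)\le(\|\mu\|^2+1)\Bigl(\lambda_{k+1}+\sqrt2\,\bigl(1+\sqrt{\ln(1/\delta)}\bigr)c^{-1/2}\|G\|_F^2\Bigr)\|l\|^2. \tag{6}$$

*The same bound holds for $l_s^Ty_s+l_r^TG_rPx$, which uses the exact values on the distinct measured paths.*

This implies [1, eq. (10)], which has the larger constant $2(1+\sqrt{\ln(2/\delta)})$ and is deduced there from a cited low-rank approximation theorem. Appendix C proves (6) directly. Its concentration step is the bounded-differences argument of [7], with a factor $\sqrt2$ that has also been noted for covariance operators [8].

## IV. Sharpness of the Bound

Take a complete directed graph on $n_v$ nodes and route each pair over its direct link. Then $G$ is the identity matrix of order $n=n_v(n_v-1)$. Measure the first $k=n-1$ paths, let $l$ be the last coordinate vector, and let $\mu$ be any multiple of $l$.

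With $\Sigma=I$ we have $\hat a=0$, so the MSPE is $\|\mu\|^2+1$. On the other hand,

$$\Delta=\operatorname{diag}(-1/k,\dots,-1/k,\,1),\qquad\|\Delta\|_F=\sqrt{1+1/k}.$$

The ratio of the two sides of (4) tends to one as $n_v$ grows. No smaller constant is therefore possible in (4), even for routing matrices.

## V. Discussion

Even when shortened by the argument of [4], the earlier proof of (3) needs the following steps:

1. a formula for the MSPE in terms of a projection matrix;
2. a reduction to an operator norm, and then to a supremum over a kernel;
3. the variational description of the eigenvalues of the sampled Gram matrix;
4. Weyl's inequality.

The proof of (4) needs none of them. It shares one observation with [1]–[4], namely that the quadratic forms of $B$ and $\Delta$ agree on vectors the sample cannot see.

We do not claim the underlying matrix inequality as new. One can extract it from the proof in [4] by noticing that a $k$-row sample has no $(k+1)$st nonzero singular value, which removes steps 3 and 4. A kernel version is recorded in [5]. Working with the error vector removes steps 1 and 2 as well, leaving only the normal equations and Cauchy–Schwarz. It also handles correlated links with no change of method.

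## Appendix A. Proof of Proposition 1

Applying Cauchy–Schwarz along each path gives, for every $u$,

$$u^TBu=\sum_i\Bigl(\sum_jG_{i,j}u_j\Bigr)^2\le D\sum_i\sum_jG_{i,j}u_j^2=D\sum_jB_{j,j}u_j^2.$$

The span of the first $k$ eigenvectors of $B$ contains a unit vector $u$ with $u_1=\dots=u_{k-1}=0$. For this vector, $\lambda_k\le u^TBu\le D\,B_{k,k}$. The second claim follows because $\lambda_1\ge B_{1,1}>0$. ∎

## Appendix B. Proof of Proposition 2

Let $\Sigma=I$. The prediction error is $z^Tx$, where $z=G^Tl-G_s^T\hat a$. Multiplying (2) by $V_{ss}$ gives the normal equations $G_sG_s^T\hat a=G_sG^Tl$, that is, $G_sz=0$. Hence $\|z\|^2=l^TGz$ and $\tilde G_sz=0$. By Cauchy–Schwarz and (1),

$$\|z\|^4=(l^TGz)^2\le\|l\|^2\,\|Gz\|^2=\|l\|^2\,z^T\Delta z\le\|l\|^2\,\|\Delta\|_F\,\|z\|^2. \tag{7}$$

Thus $\|z\|^2\le\|\Delta\|_F\|l\|^2$, and (4) follows from

$$E[(z^Tx)^2]=(\mu^Tz)^2+\|z\|^2\le(\|\mu\|^2+1)\|z\|^2. \tag{8}$$

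Since $\lambda_{k+1}\ge0$, this also proves (3). ∎

*General covariance.* The normal equations now read $G_s\Sigma z=0$, so the error variance $v=z^T\Sigma z$ equals $l^TG\Sigma z$. As in (7),

$$v^2\le\|l\|^2\,(\Sigma z)^T\Delta(\Sigma z)\le\|l\|^2\,\|\Delta\|_F\,\|\Sigma z\|^2\le\|l\|^2\,\|\Delta\|_F\,\|\Sigma\|_2\,v.$$

The MSPE is $(\mu^Tz)^2+v$, and $(\mu^Tz)^2\le(\mu^T\Sigma^{-1}\mu)\,v$ by Cauchy–Schwarz. This gives (5). ∎

## Appendix C. Proof of Proposition 3

We use twice the fact that unit vectors $u,w$ satisfy

$$\|uu^T-ww^T\|_F^2=2-2(u^Tw)^2\le2. \tag{9}$$

*A fixed sample.* Put $\tilde B=\tilde G_s^T\tilde G_s$ and $\eta=\lambda_{k+1}+\sqrt2\,\|\Delta\|_F$. We claim that $u^TBu\le\eta$ for every unit vector $u$ with $Pu=0$. If $\operatorname{Rank}\tilde G_s\le k$, then $\tilde G_su=0$ and the claim follows from (1).

Otherwise, $u$ and the range of $P$ span a space of dimension $k+1$. Choose in it a unit vector $w$ orthogonal to the first $k$ eigenvectors of $B$, so that $w^TBw\le\lambda_{k+1}$. Write $w=h+\alpha u$ with $h$ in the range of $P$. That range is spanned by the first $k$ eigenvectors of $\tilde B$, and $u$ is orthogonal to it, so

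$$w^T\tilde Bw=h^T\tilde Bh+\alpha^2u^T\tilde Bu\ge(\|h\|^2+\alpha^2)\,u^T\tilde Bu=u^T\tilde Bu.$$

Since $B=\tilde B+\Delta$, Cauchy–Schwarz and (9) give

$$u^TBu-w^TBw\le\langle\Delta,\,uu^T-ww^T\rangle\le\sqrt2\,\|\Delta\|_F,$$

which proves the claim.

The error of $l^TGPx$ is $z^Tx$ with $z=(I-P)G^Tl$. Here $Pz=0$ and $\|z\|^2=l^TGz$, so

$$\|z\|^4\le\|l\|^2\,z^TBz\le\eta\,\|l\|^2\|z\|^2.$$

By (8), the MSPE is at most $(\|\mu\|^2+1)\,\eta\,\|l\|^2$, for every $l$ and $k$. The error of the second predictor has the same form with the measured entries of $l$ set to zero, which does not increase $\|l\|$.

*Concentration.* McDiarmid's inequality [9] states the following. Let $Z$ be a real function of $c$ independent random variables, and suppose that changing any one of them changes $Z$ by at most $b$. Then for $t>0$,

$$\Pr(Z\ge EZ+t)\le\exp\bigl(-2t^2/(cb^2)\bigr).$$

Let $g_j$ be the $j$th sampled row, normalized to unit length and written as a column. The matrices $X_j=g_jg_j^T$ are independent, with $\|X_j\|_F=1$ and $EX_j=B/\|G\|_F^2$. Put

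$$Z=\frac{\|\Delta\|_F}{\|G\|_F^2}=\Bigl\|\frac1c\sum_{j=1}^c(X_j-EX_j)\Bigr\|_F.$$

By independence, $E[Z^2]=(1-\|EX_1\|_F^2)/c$, so $EZ\le c^{-1/2}$. By (9), we may take $b=\sqrt2/c$. Hence

$$\Pr(Z\ge c^{-1/2}+t)\le e^{-ct^2}.$$

Taking $t=\sqrt{\ln(1/\delta)/c}$ and substituting the resulting bound on $\|\Delta\|_F$ into $\eta$ gives (6). ∎
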